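\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,bm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Cp}{\mathcal{C}_+}
\newcommand{\W}{\mathcal{W}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\iu}{\mathrm{i}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Sign patterns whose real eigenvalues are well-conditioned}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine all sign patterns of real matrices, pencils and matrix polynomials for which every member is regular and the positive eigenvalues are uniformly well-conditioned with respect to componentwise relative perturbations. No symmetry is assumed, and the rest of the spectrum may be complex. The criterion involves only the subpatterns whose determinants have two or three terms. When it holds, we find the exact supremum of the condition number, which is at most twice the dimension. We then also bound the sensitivity of the eigenvectors, suitably measured, in terms of a relative gap, and we compute the positive eigenvalues to high relative accuracy in polynomial time, whatever the exponent range. Negative eigenvalues are covered by a change of sign. The two-term part of the criterion is necessary and sufficient for all finite nonzero eigenvalues, real or not, to obey a uniform relative bound of H\"older type.
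\end{abstract}

\section{Introduction} \label{sec:intro}

Let $\bm{A}_0,\dots,\bm{A}_d \in \R^{n\times n}$ and consider the eigenvalue problem
\[
\bm{P}(\lambda)\bm{x} = \bm{0}, \qquad \bm{P}(\lambda) = \sum_{k=0}^d \lambda^k \bm{A}_k .
\]
The case $d=1$ contains the standard, the generalized and the product eigenvalue problem. We call $\bm{P}$ \emph{regular} if $\det \bm{P}(\lambda)$ is not identically zero. A simple nonzero eigenvalue with $\bm{P}(\lambda)\bm{x}=\bm{0}$ and $\bm{y}^T\bm{P}(\lambda)=\bm{0}$ has the componentwise relative condition number (see \cite{higham} for pencils)
\begin{equation} \label{equ:kappa}
\kappa(\lambda) = \frac{|\bm{y}|^T \left( \sum_k |\lambda|^k |\bm{A}_k| \right) |\bm{x}|}{|\lambda\, \bm{y}^T \bm{P}'(\lambda) \bm{x}|}.
\end{equation}
A \emph{sign pattern} specifies which entries of each $\bm{A}_k$ are positive, negative or zero. The matrix polynomials that comply with it are its \emph{members}.

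Mikkelsen \cite{mikkelsen} constructed triangular matrices whose eigenvectors overflow, although the problem is well-conditioned in the componentwise sense. His matrices are extremely far from normal. Their eigenvalues are protected by the pattern alone. This raises the question of which other patterns offer the same protection.

For singular values the answer is classical. Demmel and Kahan \cite{dk} treated bidiagonal matrices, Demmel and Gragg \cite{dg} found all admissible sparsity patterns, and Demmel et al.\ \cite{dgesvd} found all admissible sign patterns. For nonsymmetric eigenvalue problems, Demmel \cite{demmel} asked which matrix properties guarantee that the eigenvalues can be computed accurately. The results known to us concern particular classes: the Perron root \cite{eknx}, totally nonnegative matrices given as products of bidiagonal factors \cite{koev}, and certain sign regular matrices \cite{kd}. The last two are the only nonsymmetric classes with accurate eigenvalue algorithms in the survey \cite{ddhk}. Sign patterns of a single matrix that force a real spectrum, or a fixed number of real eigenvalues, are studied in \cite{ej,ehl}.

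In this paper we settle the question for the real eigenvalues of an arbitrary sign pattern. Delete entries until the determinant has only two or three terms. We prove that all members are regular and have uniformly well-conditioned positive eigenvalues if and only if none of these binomials and trinomials can have a multiple positive root (Theorem \ref{thm:main}). In that case, the relative change of every positive eigenvalue lies between the smallest and the largest relative change of the positive roots of the binomials (Theorem \ref{thm:bound}). This bound is sharp for every such pattern. For nonreal eigenvalues we classify the patterns that admit a uniform H\"older bound (Theorem \ref{thm:holder}), but not those that admit a Lipschitz bound.

Section \ref{sec:aux} shows that cancellation in a determinant can always be traced to at most three terms. Section \ref{sec:main} contains the theorems above, together with results on eigenvectors and on computation. Section \ref{sec:standard} specializes them to single matrices and to products.

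A small example shows how the criterion is used. Let the indicated entries of
\[
\bm{A} = \begin{bmatrix}
0 & a_{12} & 0 & 0 & 0\\
a_{21} & 0 & a_{23} & 0 & 0\\
0 & 0 & 0 & a_{34} & 0\\
a_{41} & 0 & 0 & 0 & a_{45}\\
0 & 0 & a_{53} & 0 & 0
\end{bmatrix}
\]
be positive. Put $\alpha = a_{12}a_{21}$, $\beta = a_{34}a_{45}a_{53}$ and $\xi = a_{12}a_{23}a_{34}a_{41}$. Then
\[
\det(\lambda \bm{I} - \bm{A}) = \lambda^5 - \alpha\lambda^3 - \beta\lambda^2 - \xi\lambda + \alpha\beta .
\]
No two terms have the same degree, and the four trinomials
\[
\lambda^5 - \alpha\lambda^3 - \xi\lambda, \quad \lambda^5 - \beta\lambda^2 - \xi\lambda, \quad -\alpha\lambda^3 - \xi\lambda + \alpha\beta, \quad -\beta\lambda^2 - \xi\lambda + \alpha\beta
\]
each have one change of sign. The matrix is irreducible and can have nonreal eigenvalues. Nevertheless, its two positive eigenvalues are no more sensitive than the numbers $\alpha^{1/2}$, $\beta^{1/3}$, $\xi^{1/4}$ and $\alpha\beta/\xi$. The supremum of their condition numbers with respect to the entries of $\bm{A}$ is exactly $5$. If $a_{41}$ is moved to position $(5,1)$, then the supremum is infinite.

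\section{Auxiliary results} \label{sec:aux}

We first translate the determinant into the language of graphs. The graph of a pattern has one vertex for each row and one for each column. For every nonzero entry $a_e = (\bm{A}_k)_{ij}$ it has an edge $e$ from row $i$ to column $j$, with \emph{weight} $w_e = |a_e|$ and \emph{power} $k_e = k$. Parallel edges are allowed, and two parallel edges form a cycle. If $E$ is the set of edges, then the members correspond to the vectors $w \in (0,\infty)^E$.

A \emph{matching} will always mean a perfect matching. We assume that one exists, since otherwise no member is regular. We have
\[
p(\lambda;w) := \det \bm{P}(\lambda) = \sum_M t_M \lambda^{\deg M}, \qquad t_M = \pm w(M),
\]
where $M$ runs over the matchings, $w(M) = \prod_{e\in M} w_e$ and $\deg M = \sum_{e \in M} k_e$. The signs depend only on the pattern. We also use this formula for weights that are zero or complex.

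Let $\W$ be the compact set of all $w \in [0,1]^E$ that equal $1$ on some matching. By the duality theorem for the assignment problem \cite{kuhn}, every $w \ge 0$ whose support contains a matching can be moved into $\W$ by a positive scaling of the rows and columns. Such a scaling multiplies all terms by the same factor.

A \emph{subpattern with $r$ terms} is a union of matchings that contains exactly $r$ matchings. The symmetric difference $M \triangle M'$ of two matchings consists of disjoint cycles, and switching $M$ along any of them gives another matching. Hence $M \cup M'$ has two terms exactly when $M \triangle M'$ is a single cycle. This is the case for any two matchings in a subpattern with three terms. The incidence vectors of two or three distinct matchings are linearly independent, so the moduli of their terms can be prescribed freely.

The next lemma is the key to the paper. Determinants whose entries have prescribed arguments are studied in \cite{motv,gg}. If the moduli of all terms could be chosen independently, then the lemma would be Carath\'eodory's theorem, as in \cite{fj}. For a determinant they are far from independent.

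\begin{lemma} \label{lem:three}
Attach a nonzero complex number $c_e$ to every edge. For $H \subseteq E$ put
\[
f_H(w) = \sum_{M \subseteq H} \operatorname{sgn}(M) \prod_{e \in M} c_e w_e ,
\]
where $\operatorname{sgn}(M)$ is the sign of the permutation defined by $M$. Say that $H$ \emph{cancels} if it contains a matching and $f_H(w) = 0$ for some $w \in (0,\infty)^H$. Then every minimal set that cancels is a subpattern with two or three terms.
\end{lemma}

\begin{proof}
Let $H$ be minimal, and let $Z$ be the set of positive zeros of $f_H$. Every edge of $H$ lies in a matching of $H$, since it could otherwise be deleted. The polynomial $f_H$ factors over the connected components of $H$. One factor vanishes, and the other components can be replaced by matchings. Hence $H$ consists of isolated edges and one further component $K$, in which every vertex has valence at least two. If $K$ is a cycle, then $H$ has two terms. Assume that it is not. We proceed in three steps.

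\begin{enumerate}
\item Fix $w \in Z$ and a vertex $v$ of $K$, and put $g_e = w_e\, \partial f_H/\partial w_e$. Every matching has exactly one edge at $v$. If the weights at $v$ are multiplied by numbers $\tau_e \ge 0$, then the value of $f_H$ becomes $\sum_{e \ni v} \tau_e g_e$. In particular $\sum_{e \ni v} g_e = 0$. If some $\tau_e$ is positive, then the new support still contains a matching. By minimality, no proper subfamily of $(g_e)_{e \ni v}$ has $0$ in its convex hull. Carath\'eodory's theorem now shows that $v$ has valence at most three. If the valence is three, then the three numbers $g_e$ span $\C$ over $\R$.

\item We claim that every cycle $C$ of $K$ passes through every vertex of valence three. Give the edges of $C$ alternating signs and let $\chi(w) = \sum_{e \in C} \pm \log w_e$. Both $\chi$ and $Z$ are invariant under row and column scaling. The set $Z \cap \W$ is compact, because a limit point with a zero weight would give a smaller set that cancels. Hence $\chi$ attains its maximum on $Z$.

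Since $K$ has a vertex of valence three, step 1 shows that the map $f_H$ into $\C \cong \R^2$ has rank two at the maximizer. Lagrange's theorem, in the variables $\log w_e$, gives $\mu \in \C$ such that
\[
\re(\mu g_e) = \pm 1 \quad (e \in C), \qquad \re(\mu g_e) = 0 \quad (e \notin C).
\]
Clearly $\mu \ne 0$. At a vertex outside $C$, the numbers $g_e$ therefore lie on a line through $0$. By step 1, such a vertex has valence two.

\item Suppress the vertices of valence two in $K$. The result is a cubic multigraph in which every cycle is Hamiltonian, and so it has no loops. If it had four or more vertices, then a chord of a Hamiltonian cycle would create a shorter cycle. Hence $K$ consists of two vertices joined by three internally disjoint paths. Removing one of these two vertices leaves a tree, and a forest has at most one matching. Each of the three edges at that vertex therefore lies in exactly one matching, and $H$ has three terms. \qedhere
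\end{enumerate}
\end{proof}

We can now state the criterion. A pattern satisfies the \emph{sign condition} if the following two statements hold.
\begin{itemize}
\item[(S1)] If the terms of a subpattern with two terms have the same degree, then they have the same sign.
\item[(S2)] No subpattern with three terms has strictly increasing degrees and alternating signs.
\end{itemize}
By Descartes' rule and the freedom to choose the moduli, this says that no such binomial or trinomial can have a multiple positive root. Here every number counts as a multiple root of the zero polynomial.

Let $M \cup M'$ have two terms, with $\deg M \le \deg M'$. We call $C = M \triangle M'$ an \emph{alternating cycle}. The nonzero roots of its binomial solve
\[
\lambda^{k(C)} = q(C), \qquad k(C) = \deg M' - \deg M, \qquad q(C) = -t_M/t_{M'} .
\]
The sign of $q(C)$ is fixed by the pattern, and (S1) says that $q(C)<0$ whenever $k(C)=0$. For $\delta \in \R^E$ put
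\[
\delta(C) = \sum_{e \in M} \delta_e - \sum_{e \in M'} \delta_e .
\]
If $w$ is replaced by $we^{\delta} = (w_e e^{\delta_e})$, then $q(C)$ is multiplied by $e^{\delta(C)}$. We write $\Cp$ for the set of alternating cycles with $k(C)>0$ and $q(C)>0$. We write $D$ for the largest of $1$ and the numbers $k(C)$.

\begin{lemma} \label{lem:extreme}
Assume (S1). If $w \ge 0$ and the support of $w$ contains a matching, then $p(\,\cdot\,;w)$ is not the zero polynomial. All members have the same number of finite nonzero eigenvalues, and these depend continuously on $w$.
\end{lemma}

\begin{proof}
Let $M$ and $M'$ have the highest degree among the matchings in the support. Switching $M$ along one cycle of $M \triangle M'$ cannot increase the degree. These changes of degree add up to zero, so they all vanish. We switch the cycles one at a time and conclude from (S1) that $t_M$ and $t_{M'}$ have the same sign. The same argument applies to the lowest degree. Hence the two extreme coefficients do not vanish.
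\end{proof}

Call $(\theta,\psi) \in \R \times \R^E$ \emph{safe} if $p(\rho e^{\iu\theta}; we^{\iu\psi}) \ne 0$ for all $\rho>0$ and all $w \ge 0$ whose support contains a matching.

\begin{lemma} \label{lem:safe}
Assume the sign condition. Then $(\theta,\psi)$ is safe provided that every alternating cycle satisfies
\begin{equation} \label{equ:region}
\begin{cases}
\phantom{-}0 < k(C)\theta - \psi(C) < 2\pi & \text{if } q(C) > 0,\\
-\pi < k(C)\theta - \psi(C) < \pi & \text{if } q(C) < 0.
\end{cases}
\end{equation}
In particular, let $w>0$, $|\theta| < \pi/(2D)$, and $|\psi(C)| < \pi/2$ for all $C$. If $p(\rho e^{\iu\theta}; we^{\iu\psi}) = 0$ for some $\rho > 0$, then $\Cp$ is not empty and
\begin{equation} \label{equ:angle}
\min_{C \in \Cp} \frac{\psi(C)}{k(C)} \le \theta \le \max_{C \in \Cp} \frac{\psi(C)}{k(C)} .
\end{equation}
\end{lemma}

\begin{proof}
The factor $\rho^{k_e}$ can be absorbed into $w_e$. By Lemma \ref{lem:three} it is enough to show that no subpattern with two or three terms cancels. The inequalities \eqref{equ:region} define a convex set $\Omega$. By (S1) it contains $(\theta_0,0)$, where $\theta_0 = \pi/(2D)$.

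The two terms belonging to a cycle $C$ point in opposite directions exactly when $k(C)\theta - \psi(C) \equiv \arg q(C)$ modulo $2\pi$. This never happens in $\Omega$, which disposes of the subpatterns with two terms.

For a subpattern with three terms, consider the convex hull of the three unit vectors that give their directions. As $(\theta,\psi)$ moves in $\Omega$, the origin never lies on a segment between two of these vectors. Hence it is in the hull everywhere in $\Omega$ or nowhere, and we need only examine $(\theta_0,0)$.

Let the terms be $t_j\lambda^{k_j}$ with $k_1 \le k_2 \le k_3 \le k_1 + D$. Their signs change at most once, and only between different degrees. We can therefore choose $h \in [k_1 - \frac12, k_3]$ such that the numbers $t_j(k_j - h)$ are all positive or all negative. The same is then true of
\[
\im\bigl(e^{-\iu h\theta_0}\, t_j e^{\iu k_j\theta_0}\bigr) = t_j \sin\bigl((k_j - h)\theta_0\bigr).
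\]
The three terms lie in an open half-plane and cannot cancel.

Under the additional hypotheses we have $|k(C)\theta - \psi(C)| < \pi$ for all $C$. If $\Cp$ were empty, or if $\theta$ exceeded the maximum in \eqref{equ:angle}, then $(\theta,\psi)$ would belong to $\Omega$. The lower bound follows by complex conjugation.
\end{proof}

The last auxiliary result describes what happens when the sign condition fails.

\begin{lemma} \label{lem:failure}
Assume that the sign condition fails. Then there is an edge $e$ and, for every small $\tau>0$, a positive choice of the other weights such that
\[
p(\lambda;w) = g_\tau(\lambda)\bigl(w_e - R_\tau(\lambda)\bigr).
\]
Here $g_\tau$ and $R_\tau$ are real on the real axis and holomorphic in a fixed disc about $\lambda=1$, where $g_\tau$ has no zeros. As $\tau \to 0$, the function $R_\tau$ tends uniformly to a function $R_0$ with $R_0(1)>0$ and $R_0'(1)=0$. If (S1) fails, then $R_0$ can be taken to be constant.
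\end{lemma}

\begin{proof}
Let $H$ be an offending subpattern. If it violates (S1), give its two terms equal moduli. If it violates (S2), give its three terms the moduli $k_3-k_2$, $k_3-k_1$ and $k_2-k_1$. The determinant of $H$ then vanishes identically in the first case and has a double root at $1$ in the second.

Choose an edge $e \in H$ that is missing from some matching of $H$. Let $w_e$ vary, and give all edges outside $H$ the weight $\tau$. We have $p = f_\tau + w_e g_\tau$. At $\tau=0$ and $\lambda=1$ the terms add up to zero, so the sum of those that contain $e$ is plus or minus a single term. Hence $g_0(1) \ne 0$, and $R_\tau = -f_\tau/g_\tau$ has the stated properties.
\end{proof}

\section{Main results} \label{sec:main}

We state the results for positive eigenvalues. The negative ones are obtained by applying them to the pattern of $\bm{P}(-\lambda)$. For a simple nonzero eigenvalue and an edge $e$ from row $i$ to column $j$, put
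\begin{equation} \label{equ:z}
z_e = \frac{\partial \log \lambda}{\partial \log w_e} = -\frac{y_i\, a_e \lambda^{k_e} x_j}{\lambda\, \bm{y}^T \bm{P}'(\lambda)\bm{x}} .
\end{equation}
The condition number \eqref{equ:kappa} is $\kappa(\lambda) = \sum_e |z_e|$. Let $\kappa_+$ be its supremum over all simple positive eigenvalues of all regular members, with $\kappa_+=0$ if there are none.

\begin{theorem} \label{thm:main}
For any sign pattern whose graph has a matching, the following statements are equivalent.
\begin{enumerate}
\item Every member is regular and $\kappa_+ < \infty$.
\item The sign condition holds.
\end{enumerate}
In this case $\kappa_+ = \max_{C \in \Cp} |C|/k(C) \le 2n$, where $|C|$ is the number of edges of $C$ and an empty maximum is zero.
\end{theorem}

The sufficiency of the sign condition comes from the next theorem. It allows multiple eigenvalues and perturbations of any size.

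\begin{theorem} \label{thm:bound}
Assume the sign condition. Then all members have the same number $\nu$ of positive eigenvalues, counted with multiplicity, and $\nu = 0$ if and only if $\Cp$ is empty. Write these eigenvalues as $\lambda_1(w) \ge \dots \ge \lambda_\nu(w)$. For all $w>0$, all $\delta \in \R^E$ and all $j$ we have
\begin{equation} \label{equ:bound}
\min_{C \in \Cp} \frac{\delta(C)}{k(C)} \;\le\; \log \frac{\lambda_j(we^{\delta})}{\lambda_j(w)} \;\le\; \max_{C \in \Cp} \frac{\delta(C)}{k(C)} .
\end{equation}
For each $\delta$, the two bounds are the infimum and the supremum of the middle term over $w$ and $j$.
\end{theorem}

We shall bound the motion of a real root by locating the roots for complex parameters. This device is familiar from the theory of hyperbolic polynomials \cite{wakabayashi}.

\begin{proof}[Proof of Theorem \ref{thm:bound}]
By \eqref{equ:angle} with $\psi=0$, no member has an eigenvalue with $0 < |\arg\lambda| < \pi/(2D)$. Moreover, there are no positive eigenvalues if $\Cp$ is empty. Lemma \ref{lem:extreme} now shows that $\nu$ is constant and that each $\lambda_j$ is continuous.

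The coefficients of $p(\lambda; we^{s\delta})$ are entire functions of $s$, and the extreme ones do not vanish for real $s$. Outside a finite subset of $[0,1]$, the number of distinct roots is locally constant and the roots are locally holomorphic in $s$. Let $s_0$ be outside this subset. Then $\log\lambda_j(we^{s\delta})$ extends to a holomorphic function $u(s)$ near $s_0$, and $u$ is real for real $s$. We apply \eqref{equ:angle} at $s = s_0 + \iu\eta$, where $\eta>0$ is small. Here
\[
\psi = \eta\delta, \qquad \theta = \im u(s_0 + \iu\eta) = \eta\, u'(s_0) + O(\eta^2).
\]
Dividing by $\eta$ and letting $\eta \to 0$, we find that $u'(s_0)$ lies between the two bounds in \eqref{equ:bound}. Integration over $[0,1]$ proves \eqref{equ:bound}.

Finally, let $C = M \triangle M'$ belong to $\Cp$. Give the edges of $M \cup M'$ the weight $1$ and all other edges the weight $\tau$. As $\tau \to 0$, the polynomial $p(\lambda;we^{s\delta})$ tends to the binomial of $C$, uniformly for $s \in [0,1]$. The only positive root of this binomial is $e^{s\delta(C)/k(C)}$, and it is simple. For small $\tau$ there is therefore a simple positive eigenvalue close to it for all $s \in [0,1]$. Being simple, this eigenvalue keeps its index $j$. Hence $\nu>0$, and the middle term of \eqref{equ:bound} tends to $\delta(C)/k(C)$.
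\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume the sign condition. Every member is regular by Lemma \ref{lem:extreme}. At a simple positive eigenvalue, \eqref{equ:bound} gives $\sum_e \delta_e z_e \le \max_{C\in\Cp} |C|/k(C)$ whenever all $|\delta_e| \le 1$. This is the upper bound for $\kappa_+$. In the limit at the end of the previous proof, $z_e$ tends to $\pm 1/k(C)$ for every $e \in C$. Hence equality holds.

Now assume that the sign condition fails, and use Lemma \ref{lem:failure}. If $R_\tau$ is constant for some small $\tau$, then the member with $w_e = R_\tau(1)$ is not regular. Otherwise we can choose real numbers $\lambda_\tau \to 1$ with $R_\tau'(\lambda_\tau) \ne 0$. Then $\lambda_\tau$ is a simple eigenvalue of the member with $w_e = R_\tau(\lambda_\tau)$, and
\[
\kappa(\lambda_\tau) \ge |z_e| = \left| \frac{R_\tau(\lambda_\tau)}{\lambda_\tau R_\tau'(\lambda_\tau)} \right| \to \infty, \qquad \tau \to 0. \qedhere
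\]
\end{proof}

\begin{remark}
Some entries may be exact, such as those of an identity matrix. We then take $\delta_e=0$ on the corresponding edges. The formula for $\kappa_+$ remains valid for patterns that satisfy the sign condition if $|C|$ counts only the other edges of $C$.
\end{remark}

If the whole spectrum is required to be real, then the trinomials need not be examined.

\begin{corollary} \label{cor:real}
The following statements are equivalent.
\begin{enumerate}
\item Every member is regular, all finite eigenvalues are real, and $\kappa(\lambda)$ is uniformly bounded over the simple nonzero eigenvalues of all members.
\item Statement (S1) holds, and all finite eigenvalues of all members are real.
\item Every alternating cycle has $k=0$ and $q<0$, or $k=1$, or $k=2$ and $q>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first statement implies the second by Theorem \ref{thm:main}. Every binomial is a limit of determinants of members. If the second statement holds, then a binomial with $k>0$ has only real roots, and the third statement follows.

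Assume the third statement. In a trinomial with three distinct degrees, the outer degrees differ by two, so the outer terms have opposite signs. Hence the sign condition holds. The third statement is invariant under $\lambda \to -\lambda$, so Theorem \ref{thm:main} applies to eigenvalues of both signs. Finally, $(\theta,0)$ satisfies \eqref{equ:region} for $0<\theta<\pi$, so there are no nonreal eigenvalues.
\end{proof}

We next consider the entire spectrum of an arbitrary pattern. The \emph{distance} between the members $w$ and $we^{\delta}$ is $\max_e|\delta_e|$.

\begin{theorem} \label{thm:holder}
The following statements are equivalent.
\begin{enumerate}
\item Every member is regular, and for every $\eta>0$ there is $\epsilon>0$ with the following property. The finite nonzero eigenvalues of any two members at distance at most $\epsilon$ can be paired so that $|\lambda'/\lambda - 1| \le \eta$.
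\item Statement (S1) holds.
\end{enumerate}
In this case we can take $\eta = K\epsilon^{1/m}$ for small $\epsilon$. Here $m \ge 1$ is the number of finite nonzero eigenvalues, and $K$ depends only on the pattern.
\end{theorem}

\begin{proof}
Assume that (S1) fails, and use Lemma \ref{lem:failure} with $R_0$ constant. Fix $nd+1$ distinct real numbers $\mu_l$ near $1$. The member with $w_e = R_\tau(\mu_l)$ has the eigenvalue $\mu_l$, and the distances between these members tend to zero with $\tau$. The first statement would give a regular member with $nd+1$ distinct eigenvalues, which is impossible.

Assume (S1). There is nothing to prove if $m=0$. Write $p(\lambda;w) = c\lambda^r\prod_{j=1}^m(\lambda - \mu_j)$. By Lemma \ref{lem:extreme}, the continuous function $\max_{|\lambda|=1}|p(\lambda;w)|$ has a positive minimum on $\W$. Scaling the rows, the columns and $\lambda$, we obtain a constant $K_0$ such that
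\[
\sum_M w(M)\rho^{\deg M} \le K_0 \max_{|\lambda|=\rho}|p(\lambda;w)| \le K_0\, |c|\, \rho^r \prod_{j=1}^m (\rho + |\mu_j|)
\]
for all $w>0$ and $\rho>0$. Let $\mu \ne 0$ be an eigenvalue of a member at distance at most $\epsilon$ from $w$. Then $|p(\mu;w)| \le (e^{n\epsilon}-1)\sum_M w(M)|\mu|^{\deg M}$, and hence
\[
\prod_{j=1}^m \frac{|\mu - \mu_j|}{|\mu| + |\mu_j|} \le K_0(e^{n\epsilon} - 1).
\]
For small $\epsilon$, the number $\mu$ therefore lies in one of the discs $|\mu - \mu_j| \le K_1\epsilon^{1/m}|\mu_j|$. This holds along the whole path $we^{s\delta}$, $0\le s\le 1$. By continuity, each connected component of the union of the discs contains equally many eigenvalues of both members. The quotient of any two points in one component is $1 + O(\epsilon^{1/m})$.
\end{proof}

We turn to the eigenvectors. A diagonal similarity preserves the pattern and rescales the components of $\bm{x}$ and $\bm{y}$ arbitrarily. We therefore measure them through the invariant products $z_e$ in \eqref{equ:z}. The proof uses analytic discs as in Rudin's treatment of the edge-of-the-wedge theorem \cite{rudin}.

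\begin{theorem} \label{thm:vectors}
Assume the sign condition, and let $\lambda$ be a simple positive eigenvalue of a member $w$. Let $0 < \gamma \le 1/D$ be such that every other positive eigenvalue $\mu$ satisfies $|\log(\mu/\lambda)| \ge \gamma$. If all $|\delta_e| \le 1$, then along the path $we^{s\delta}$ we have
\[
\sum_e \left|\frac{dz_e}{ds}\right| \le \frac{256\, n^2}{\gamma} \qquad \text{at } s = 0 .
\]
Suppose in addition that the edges with $|z_e| \ge \zeta > 0$ connect all vertices. Then every quotient of two components of $\bm{x}$ has componentwise relative condition number at most $256n^2/(\gamma\zeta) + 2n + 4n^2d$.
\end{theorem}

\begin{proof}
Put $F(u,s) = p(\lambda e^u; we^{s\delta})$. Since $|\delta(C)| \le 2n$, the inequalities \eqref{equ:angle} show that
\begin{equation} \label{equ:wedge}
F(u,s) = 0, \quad |\im u| \le \gamma, \quad 2n|\im s| \le 1 \quad \Longrightarrow \quad |\im u| \le 2n|\im s| .
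\end{equation}
Let $u_0 = \pm\gamma/2$. We claim that $F(u_0 + a, s) \ne 0$ for all complex $a$ and $s$ with $|a| + 2n|s| < \gamma/4$. Choose $b$ with $2(|a| + 2n|s|) < b < \gamma/2$ and consider
\[
\Phi_\tau(\omega) = F\bigl(u_0 + b\omega + \tau a(1-\omega^2),\; \tau s(1-\omega^2)\bigr), \qquad 0 \le \tau \le 1 .
\]
For $\omega = e^{\iu t}$ we have $|1-\omega^2| = 2|\sin t|$. The imaginary part of the first argument has modulus between $(b - 2|a|)|\sin t|$ and $\gamma$. The second argument has modulus at most $2|s||\sin t|$. By \eqref{equ:wedge}, $\Phi_\tau(e^{\iu t}) \ne 0$ when $\sin t \ne 0$. The definition of $\gamma$ gives $\Phi_\tau(\pm1) = F(u_0 \pm b, 0) \ne 0$. Together with \eqref{equ:wedge}, it also shows that $\Phi_0$ has no zeros in the unit disc. By the argument principle, $\Phi_1$ has none either. The claim follows on taking $\omega=0$.

Let $|s| < r = \gamma/(16n)$. By the claim and \eqref{equ:wedge}, $F(\,\cdot\,,s)$ has no zeros on the boundary of the rectangle $|\re u| \le \gamma/2$, $|\im u| \le \gamma/8$. It therefore has exactly one zero $u(s)$ inside, and $u$ is holomorphic for $|s|<r$. The Taylor coefficients of $u$ are determined by the Fourier coefficients of $\im u$ on circles, so
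\[
|u''(0)| \le \frac{4}{r^2}\sup|\im u| \le \frac{128\,n^2}{\gamma}.
\]
Now $u''(0) = \delta^T\bm{H}\delta$, where $\bm{H} = [\partial z_e/\partial\log w_f]$ is symmetric. Polarization gives $|\tilde\delta^T\bm{H}\delta| \le 256n^2/\gamma$ whenever all entries of $\delta$ and $\tilde\delta$ lie in $[-1,1]$. This is the first assertion.

If the edges $e$ and $f$ join the same row to the columns $j$ and $l$, and $z_ez_f \neq 0$, then
\[
\frac{x_j}{x_l} = \frac{z_e}{z_f}\cdot\frac{a_f\lambda^{k_f}}{a_e\lambda^{k_e}} .
\]
Any two columns are joined by a path of fewer than $2n$ edges with $|z_e| \ge \zeta$. We multiply these identities along the path, differentiate logarithmically and use $\kappa(\lambda) \le 2n$.
\end{proof}

\begin{remark}
These bounds do not prevent overflow. Let $n+1 \ge 5$ be prime, and let $\bm{P}(\lambda)$ be tridiagonal with $1$ on the diagonal, $-1$ above it and $-\lambda$ below it. Every alternating cycle has $k \le 1$, and every term has the sign $(-1)^{\deg M}$, so the sign condition holds. For $\theta = l\pi/(n+1)$ and $l = 1,\dots,n/2$ we have
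\[
\lambda = \rho^2, \qquad x_j = \rho^{j}\sin j\theta, \qquad y_j = \rho^{-j}\sin j\theta, \qquad \rho = \frac{1}{2\cos\theta}.
\]
Here $|\lambda\,\bm{y}^T\bm{P}'(\lambda)\bm{x}| = (n+1)/4$ and $|\sin j\theta| \ge 2/(n+1)$. We can therefore take $\zeta = 8/(n+1)^3$ and $\gamma = 2\pi^2/(n+1)^2$. Every quotient of components of every eigenvector has condition number $O(n^7)$. Yet for $l = n/2$ we have $|x_n/x_1| \ge ((n+1)/\pi)^{n-1}$, which overflows in IEEE double precision at $n=180$. Unlike the examples in \cite{mikkelsen}, this problem is irreducible.
\end{remark}

The accuracy promised by Theorem \ref{thm:bound} can be attained for any exponent range. We use the long exponent model of \cite{demmel}, in which a number $f \cdot 2^{h}$ is stored as two binary integers $f$ and $h$. Exact arithmetic on such data can take exponential time.

\begin{theorem} \label{thm:algorithm}
There is a deterministic algorithm with the following property. Given $b$ and a member of any pattern that satisfies the sign condition, it computes all positive eigenvalues with relative error at most $2^{-b}$. The time is polynomial in $n$, $d$, $b$ and the length of the input in the long exponent model.
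\end{theorem}

\begin{proof}
The proof has three steps.
\begin{enumerate}
\item Put $\theta_0 = \pi/(2D)$. We claim that every matching $M$ satisfies
\begin{equation} \label{equ:lower}
|p(e^{\iu\theta_0};w)| \ge D^{-|E|}\, w(M).
\end{equation}
Let $e \notin M$ and write $p(e^{\iu\theta_0};w) = f + g$, where $g$ collects the terms that contain $e$. If $\psi$ is supported on $e$ and $|\psi_e| < \theta_0$, then $(\theta_0,\psi)$ satisfies \eqref{equ:region}. Hence $f + \tau g \ne 0$ whenever $|\arg\tau| < \theta_0$. It follows that $|f+g| \ge |f|\sin\theta_0 \ge |f|/D$. Deleting the edges outside $M$ one at a time proves the claim.

\item We describe a test that decides whether $\lambda_j > x$ for a floating point number $x>0$. It may err only if $|\lambda_j/x - 1| < 2^{-b}$.

Replace $\lambda$ by $x\lambda$, so that $x=1$. Solve an assignment problem for the exponents. Use its dual solution to scale the rows and columns by powers of two, so that all weights are at most $1$ and those of some matching are at least $1/2$. Raise every weight below $2^{-B}$ to $2^{-B}$, with $B$ to be chosen. The result is a member whose entries are rational numbers of polynomial length. Compute its determinant exactly, and count its roots in $(1,\infty)$ with multiplicity by Sturm's method. Answer yes if there are at least $j$.

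Suppose that the answer is wrong although $|\lambda_j - 1| \ge 2^{-b}$. Raise the small weights continuously. By Theorem \ref{thm:bound}, the $j$th positive eigenvalue passes through every point of an interval $I \subset [0,2]$ of length $2^{-b}$. On $[0,2]$, all the intermediate determinants differ from $p$ by at most $2^{-B + \mathrm{poly}(n,d)}$. This number therefore bounds $|p|$ on $I$. Lagrange interpolation at $nd+1$ equidistant points of $I$ gives
\[
|p(e^{\iu\theta_0};w)| \le 2^{-B + \mathrm{poly}(n,d,b)} .
\]
This contradicts \eqref{equ:lower} for a suitable $B$ that is polynomial in $n$, $d$ and $b$.

\item The member with unit weights has a determinant with integer coefficients of polynomial length. We obtain $\nu$ from it. Comparing with this member in \eqref{equ:bound}, we also obtain a bound for $|\log\lambda_j|$ that has polynomially many bits. Now use the test, with $b+3$ in place of $b$, to bisect first the exponent and then the significand of $\lambda_j$. \qedhere
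\end{enumerate}
\end{proof}

\section{Standard and product eigenvalue problems} \label{sec:standard}

For a single matrix we apply the results to $\lambda\bm{I} - \bm{A}$. Perturbing $\bm{I}$ within its pattern amounts to scaling the rows of $\bm{A}$. If $\bm{A}$ is triangular, as in \cite{mikkelsen}, then the only alternating cycles are the pairs of parallel edges on the diagonal. In general, Corollary \ref{cor:real} takes the following explicit form.

\begin{corollary}
A sign pattern of a single matrix forces a real spectrum and uniformly well-conditioned nonzero eigenvalues if and only if each irreducible diagonal block has the following properties.
\begin{enumerate}
\item Its off-diagonal entries define a tree, and $a_{ij}a_{ji}>0$ on every edge of this tree.
\item Two nonzero diagonal entries have equal signs if their distance in the tree is even, and opposite signs if it is odd.
\end{enumerate}
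\end{corollary}

\begin{proof}
A directed cycle of length $r$ in $\bm{A}$ gives an alternating cycle with $k=r$, and $q$ is the product of its entries. Corollary \ref{cor:real} therefore forces the first property.

Assume that property. A matching selects disjoint edges of the trees, each contributing the negative factor $-a_{ij}a_{ji}$. Every remaining index contributes $\lambda$ or $-a_{ii}$. An alternating cycle either exchanges $\lambda$ and $-a_{ii}$ at one index, or shifts the selected edges along a path from $i$ to $j$.

If the path has even length, then the diagonal factor at $i$ is exchanged for one at $j$. Hence $k \le 1$, and the only constraint is $a_{ii}a_{jj} \ge 0$. If the path has odd length, then both diagonal factors are exchanged for one more edge. The case $k=2$ has $q>0$, and the only constraint is $a_{ii}a_{jj} \le 0$.
\end{proof}

For a product $\bm{F}_1\cdots\bm{F}_r$ with prescribed signs in each factor, we use the identity
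\[
\det\begin{bmatrix}
\bm{I} & -\bm{F}_1 & & \\
& \ddots & \ddots & \\
& & \bm{I} & -\bm{F}_{r-1}\\
-\lambda\bm{F}_r & & & \bm{I}
\end{bmatrix}
= \det(\bm{I} - \lambda\bm{F}_1\cdots\bm{F}_r).
\]
Theorem \ref{thm:main} then decides whether the entries of the factors determine the positive eigenvalues of the product with a uniformly bounded condition number.

Suppose, for example, that the factors are nonnegative and bidiagonal. The Cauchy--Binet formula gives (S1), and the product is totally nonnegative, so its eigenvalues are nonnegative \cite{gk}. Corollary \ref{cor:real} applies. No alternating cycle has $k=2$, since its binomial would have a negative root. By \eqref{equ:bound}, multiplying one entry by $e^{\epsilon}$ changes the logarithm of each nonzero eigenvalue by at most $|\epsilon|$. This recovers the perturbation theorem of Koev \cite{koev}. Theorem \ref{thm:bound} also gives the exact constant when several entries change.

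\section{Conclusion} \label{sec:conclusion}

Whether a sign pattern has regular members and uniformly well-conditioned positive eigenvalues is decided by its binomials and trinomials. When it does, the binomials give the exact worst case. Neither the departure from normality nor the growth of the eigenvectors enters the bound.

Three questions remain. We have not classified the patterns whose nonreal eigenvalues obey a uniform Lipschitz bound. We do not know whether the sign condition can be recognized in polynomial time. Finally, the algorithm in Theorem \ref{thm:algorithm} uses long significands, and it would be valuable to have one that runs in working precision.

\end{document}
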